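# The Sample Complexity of Best-$k$ Items Selection without the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many noisy pairwise comparisons an active learner needs to select the best $k$ of $n$ items. Ren, Liu and Shroff (2020) treated this question under strong stochastic transitivity (SST) together with the stochastic triangle inequality (STI). We determine what each condition is worth. Under SST alone, probably approximately correct (PAC) selection has sample complexity $\Theta(nk\epsilon^{-2}\log\delta^{-1})$, so STI is essential for that problem. Exact selection does not need STI: under SST alone, $O(\sum_i\Delta_i^{-2}(\log(k/\delta)+\log\log\Delta_i^{-1}))$ comparisons suffice, where $\Delta_i$ is the gap of item $i$. This proves the upper bound conjectured by Ren, Liu and Shroff, in a larger model. We also treat relaxed versions of both conditions, down to no transitivity at all, with worst-instance bounds that are tight up to logarithmic factors.

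## 1. Introduction

### 1.1 Background and Motivation

A shortlist of candidates, products or models is often built by asking which of two items is better. The answers are noisy and costly, so the learner should choose its questions adaptively and ask as few as possible.

Ren, Liu and Shroff (2020) gave the basic nonparametric bounds for this task. Assuming SST and STI, they showed that PAC selection takes $\Theta(n\epsilon^{-2}\log(k/\delta))$ comparisons. For exact selection they obtained $O(\sum_i\Delta_i^{-2}(\log(n/\delta)+\log\log\Delta_i^{-1}))$, and they conjectured that $n$ can be replaced by $k$.

Their algorithms compare items with a pivot. STI makes this sound, because it forces two items that are both close to the pivot to be close to each other. SST, the standard nonparametric model, gives no such guarantee. The real datasets in their experiments violate even these conditions, which led them to test relaxed versions empirically. We therefore ask which conditions efficient selection needs, and what it costs to weaken them.

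### 1.2 Problem Formulation and Notations

The items form the set $[n]$. A comparison of $i$ and $j$ is won by $i$ with probability $1/2+d(i,j)$, independently of the past. We call $d(i,j)=-d(j,i)$ the *margin*. Unless stated otherwise, $1\le k\le n/2$ and $\epsilon,\delta\in(0,1/2)$. Logarithms are natural unless a base is shown, and hidden constants are universal. Each result specifies which of the following conditions it uses.

**A1) SST.** There is a total order $\succ$ such that $d(i,j)\ge0$ for $i\succ j$, and $d(i,l)\ge\max\{d(i,j),d(j,l)\}$ for $i\succ j\succ l$. Equivalently,
$$i\succeq j\ \Longrightarrow\ d(i,l)\ge d(j,l)\quad\text{for every } l.\tag{1}$$
For $\alpha\ge1$, *$\alpha$-relaxed SST* weakens the condition on triples to $\alpha\, d(i,l)\ge\max\{d(i,j),d(j,l)\}$ (cf. Yue and Joachims, 2011).

**A2) $\gamma$-STI.** All triples satisfy $|d(i,l)|\le\gamma(|d(i,j)|+|d(j,l)|)$, where $\gamma\ge1$. STI is the case $\gamma=1$, and $\gamma=\infty$ means no condition.

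**Problem 1 (PAC $k$-selection).** With probability at least $1-\delta$, return an *$(\epsilon,k)$-optimal* set: a set $U$ of $k$ items with $d(j,i)\le\epsilon$ for all $i\in U$ and $j\notin U$.

**Problem 2 (Exact $k$-selection).** Suppose that a set $U^*$ of $k$ items has $d(i,j)>0$ for all $i\in U^*$ and $j\notin U^*$. Return $U^*$ with probability at least $1-\delta$.

The set $U^*$ is unique. We call its members *top* items and the others *bottom* items. The *gap* $\Delta_l$ is the minimum of $|d(l,j)|$ over the items $j$ on the other side. Under SST this is the gap used by Ren et al. The learner does not know the gaps. We list them as $\Delta_{(1)}\le\dots\le\Delta_{(n)}$.

**A3) $\alpha$-boundary transitivity.** We have $d(l,i)\le\alpha\Delta_l$ for all top items $l,i$, and $d(j,l)\le\alpha\Delta_l$ for all bottom items $j,l$.

SST implies A3 with $\alpha=1$, and $\alpha$-relaxed SST implies it with the same $\alpha$. A3 allows preference cycles within each side.

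### 1.3 Main Contributions

For PAC $k$-selection under SST, we prove that the sample complexity is
$$\Theta(nk\epsilon^{-2}\log\delta^{-1}).$$
There is no factor $\log k$ or $\log n$. It follows that PAC ranking under SST takes $\Theta(n^2\epsilon^{-2}\log\delta^{-1})$ comparisons. Adding $\gamma$-STI replaces the factor $k$ by $\min\{k,\gamma^2\}$, up to a factor $\log k$ that disappears when $\delta\le1/k$.

For exact $k$-selection, we prove the conjectured $\log(k/\delta)$ upper bound without STI. It requires only A3 with $\alpha=O(1)$, and for $k=1$ it requires no transitivity. When all gaps are at least $\Delta$, the worst-instance complexity for general $\alpha$ is
$$\big(n+k\min\{\alpha^2,n\}\big)\Delta^{-2}\log\delta^{-1}$$
up to logarithmic factors. Finally, we show that transitivity is needed only for deciding when to stop. Given the value of $\sum_i\Delta_i^{-2}$, about that many comparisons find $U^*$ in every instance.

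## 2. Related Works

The closest work is that of Ren et al. (2020). Feige et al. (1994) showed that selection under known constant noise takes $\Theta(n\log(k/\delta))$ comparisons. Goldberger and Rudi (2026) gave an algorithm for parametric latent-utility models that is optimal as $\delta\to0$. For bandits with numerical rewards, gap-dependent bounds with $\log k$ in place of $\log n$ are due to Chen, Li and Qiao (2017).

Falahatgar et al. (2017) proved that under SST alone, PAC best item selection takes $\Theta(n\epsilon^{-2}\log\delta^{-1})$ comparisons and PAC ranking takes $\Omega(n^2)$. Running their algorithm $k$ times gives $O(nk\epsilon^{-2}\log(k/\delta))$ for Problem 1. We know of no earlier lower bound of order $nk\epsilon^{-2}$ for that problem.

For $k=1$, Problem 2 is Condorcet winner identification. Maiti et al. (2024) obtained $\sum_i\Delta_i^{-2}\log\delta^{-1}$ up to additional logarithmic factors. Saad et al. (2026) also exploit the margins among the losers, again up to logarithmic factors. Wang and Ding (2026) obtained a bound linear in $n$ in terms of the smallest margin of any pair.

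We borrow several ideas.

- Hiding a few large margins among ties, replacing an incumbent by a challenger, and screening against a sampled pivot appear in Falahatgar et al. (2017). Tests that reject a challenger quickly and accept it slowly appear in Falahatgar et al. (2020).
- Our replacement for the pivot in exact selection is a reversed von Neumann winner (Dudík et al., 2015). We compute it by the sampling method of Grigoriadis and Khachiyan (1995).
- The geometric accuracy schedule follows Karnin et al. (2013).
- The averaging argument in Theorem 10 resembles those used for $k=1$ by Maiti et al. and Saad et al.

## 3. PAC $k$-Selection

This section assumes SST. The proofs of all results are in the supplementary material.

### 3.1 Lower Bound

Suppose that one unknown item clearly beats a $1/k$ fraction of the others, and that all other pairs are nearly tied. A blind choice of $k$ items is then likely to omit the strong item and include one that it beats. Ruling this out is expensive.

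**Theorem 1 (Lower bound for PAC $k$-selection).** *Let $\epsilon\le1/8$, $\delta\le1/100$ and $\gamma\in[1,\infty]$. An algorithm that solves Problem 1 on all instances satisfying SST and $\gamma$-STI makes $\Omega(n\min\{k,\gamma^2\}\epsilon^{-2}\log\delta^{-1})$ comparisons in expectation on one of them.*

### 3.2 Upper Bounds and the Algorithms

#### 3.2.1 Step One: Random-Swap

The algorithm keeps a set of $k$ items and lets random outsiders challenge random members. It must almost never make a wrong swap, yet it can afford only $O(\epsilon^{-2})$ comparisons for a typical challenge.

> **Subroutine 1: Challenge$(j,i,\epsilon,S)$**
>
> A *trial* compares $j$ with $i$. If $j$ wins, the trial succeeds with probability $1/(1+\epsilon)$. Otherwise it fails.
>
> 1. For $s=1,\dots,S$, run $n_s$ fresh trials, where $n_s$ is the least odd integer that is at least $7s\epsilon^{-2}$. If most of them fail, stop and reject.
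> 2. Accept.

**Lemma 2 (Theoretical Performance of Challenge).** *Challenge makes $O(S^2\epsilon^{-2})$ comparisons. Moreover:*

1. *If $d(j,i)\le0$, it accepts with probability at most $2^{-S^2}$.*
2. *If $d(j,i)\le\epsilon/2$, its expected cost is $O(\epsilon^{-2})$.*
3. *If $d(j,i)>\epsilon/2$, it accepts with probability at least $2^{-S}$.*
4. *If $d(j,i)>\epsilon$, it accepts with probability at least $2/3$.*

We view the items as occupying $k$ *inside positions* and $n-k$ *outside positions*. A swap exchanges the occupants of two positions.

> **Algorithm 2: Random-Swap$(U_0,\epsilon,\delta)$ (RS)**
>
> 1. Put the $k$ items of $U_0$ inside, and set $M=k(n-k)$.
> 2. If $\delta<1/n$, visit each of the $M$ inside–outside pairs of positions once. For the current occupants $i$ (inside) and $j$ (outside), estimate $d(j,i)$ within $\epsilon/2$ with error probability $\delta/M$. Swap them if the estimate exceeds $\epsilon/2$.
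> 3. If $\delta\ge1/n$, set $N=18M\lceil\log(2/\delta)\rceil$ and $S=\lceil\sqrt{\log_2(2nN)}\rceil$. Repeat $N$ times: draw a uniform inside item $i$ and a uniform outside item $j$, and swap them if Challenge$(j,i,\epsilon,S)$ accepts.
> 4. Return the inside items.

For $y>0$, call $(i,j)$ a *$y$-violation* if $i$ is inside, $j$ is outside, and $d(j,i)>y$. If violations had to be repaired one at a time, a coupon-collector logarithm would appear. The next lemma shows that under SST a typical repair removes many of them.

**Lemma 3 (Effect of a swap).** *Swapping an inside item for a better outside item creates no $y$-violation at any pair of positions. Suppose that there are $V$ $y$-violations, and that swapping the violation $(i,j)$ would reduce their number by $h(i,j)$. Then $\sum_{(i,j)}h(i,j)\ge V^{4/3}/2$, where the sum runs over the $y$-violations.*

Because the exponent exceeds one, $O(M)$ steps remove all violations with constant probability from any starting set. The same inequality limits the number of expensive challenges.

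**Theorem 4 (Theoretical Performance of RS).** *Let $1\le k<n$ and let $U_0$ be any set of $k$ items. RS makes $O(k(n-k)\epsilon^{-2}\log\delta^{-1})$ comparisons in expectation. With probability at least $1-\delta$, its output is $(\epsilon,k)$-optimal and contains no item worse than the worst item of $U_0$.*

This matches Theorem 1 at $\gamma=\infty$. It also settles the problem of finding an *$\epsilon$-ranking*, which is a list with $d(j,i)\le\epsilon$ whenever $i$ precedes $j$.

**Corollary 5 (PAC ranking).** *For $\epsilon\le1/8$ and $\delta\le1/100$, finding an $\epsilon$-ranking under SST with probability $1-\delta$ has worst-instance expected sample complexity $\Theta(n^2\epsilon^{-2}\log\delta^{-1})$.*

#### 3.2.2 Step Two: Using a Relaxed Triangle Inequality

Under $\gamma$-STI, a pivot is useful again if margins are measured to accuracy $\epsilon/\gamma$. For large $n$, we use one pivot to discard all but $O(n/k)$ items and then run RS. For small $n$, a quick-select procedure like that of Ren et al. suffices.

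**Theorem 6 (Upper bound under $\gamma$-STI).** *Under SST and $\gamma$-STI with $\gamma$ known, Problem 1 can be solved with $O(n\gamma^2\epsilon^{-2}\log(k/\delta))$ comparisons in expectation.*

**Remark.** i) The better of Theorems 4 and 6 matches Theorem 1 up to a constant whenever $\gamma^2\ge k$ or $\delta\le1/k$. ii) At $\gamma=1$ we recover the optimal bound of Ren et al.

## 4. Exact $k$-Selection

### 4.1 Lower Bound

Two sums describe the problem, one over items and one over pairs:
$$H=\sum_{l\in[n]}\Delta_l^{-2},\qquad Q=\sum_{i\in U^*,\,j\notin U^*}d(i,j)^{-2}.$$
They satisfy $4n\le H\le2Q$. Ren et al. proved the lower bound $\Omega(H\log\delta^{-1})$ under Thurstone's model, which satisfies SST and STI. As transitivity weakens, the cost moves from $H$ toward $Q$.

**Theorem 7 (Lower bounds for exact $k$-selection).** *Let $\delta\le1/100$. Let $P$ be an instance whose margins are zero within each side and lie in $(0,1/4]$ from top items to bottom items.*

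*(a) Suppose that all top-to-bottom margins of $P$ equal $\Delta$. An algorithm that solves Problem 2 under $\alpha$-relaxed SST and STI makes $\Omega((n+k\min\{\alpha^2,n\})\Delta^{-2}\log\delta^{-1})$ comparisons in expectation on $P$.*

*(b) An algorithm that solves Problem 2 on all instances without preference cycles makes $\Omega(Q\log\delta^{-1})$ comparisons in expectation on $P$.*

### 4.2 Algorithm under Boundary Transitivity

Let $R$ be the set of undecided items. Suppose that it has $m$ items, of which $a$ are top and $b=m-a$ are bottom. Reversing every comparison exchanges the two sides and preserves the gaps and A3. We may therefore arrange that $a\le b$, and try to remove bottom items.

We use two primitives. Their guarantees follow from Hoeffding's inequality.

- **Test$(i,l,x)$** compares $i$ and $l$ a total of $\lceil40x^{-2}\rceil$ times. It passes if $i$ wins more than a $1/2+3x/4$ fraction, and it fails if $i=l$. It passes with probability at least $0.99$ if $d(i,l)\ge x$, and at most $0.01$ if $d(i,l)\le x/2$.
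- **Duel$(v,i,y)$** returns the majority winner of the least odd number of comparisons that is at least $3y^{-2}$. If $v=i$, a fair coin decides whether $v$ is said to win. If $d(v,i)\ge y$, then $v$ wins with probability at least $0.99$.

We also use the Halving algorithm of Kalyanakrishnan and Stone (2010). Given $m$ Bernoulli arms, it makes $O(m\eta^{-2}\log(a/\delta))$ pulls. With probability at least $1-\delta$, it returns $a$ arms whose means are all at least the $a$-th largest mean minus $\eta$.

Each round first finds a promising set $A$ of $a$ items. It then forms a *panel* of weak members of $A$, and removes the outsiders that most of the panel clearly beats. If $A$ consists of the top items, this is harmless. Otherwise $A$ contains a bottom item. By A3, every panel member that clearly beats a top item also beats this bottom item. The panel is built so that no member of $A$ loses to much more than half of it, and this protects the top items.

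> **Subroutine 3: Panel$(R,a,x,\delta)$**
>
> 1. Treat each $i\in R$ as an arm. A pull draws $l$ uniformly from $R$ and pays $1$ if Test$(i,l,x)$ passes. Let $A$ be the $a$ arms returned by Halving with $\eta=0.01$ and error probability $\delta$.
> 2. Set $T=\lceil1000\log(a/\delta)\rceil$ and give each item of $A$ weight $1$. For $\tau=1,\dots,T$:
>    - draw $v_\tau\in A$ with probability proportional to the weights;
>    - for every $i\in A$, run Duel$(v_\tau,i,x/(4\alpha))$, and multiply the weight of $i$ by $1.1$ if $v_\tau$ wins.
> 3. For every $l\in R\setminus A$ and every $\tau$, run Test$(v_\tau,l,x/2)$. Return the set $L$ of those $l$ for which more than $2T/3$ tests pass.

**Lemma 8 (Theoretical Performance of Panel).** *Assume A3. Let $x\le1/2$, and let $R$ have $m$ items of which exactly $a$ are top, with $1\le a\le m/2$. Panel makes $O((m+\alpha^2a)x^{-2}\log(a/\delta))$ comparisons. Each of the following holds with probability at least $1-3\delta$:*

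*(i) $L$ contains no top item.*

*(ii) If at most $m/100$ items of $R$ have gap below $x$, then $|L|\ge m/8$.*

> **Algorithm 4: Panel-Elimination$([n],k,\alpha,\delta)$ (PE)**
>
> 1. Set $R=[n]$, $K=\emptyset$ and $t=s=1$. Write $\delta_{t,s}=\delta/(20t^2s^2)$.
> 2. While $0<k-|K|<|R|$:
>    - Set $m=|R|$ and $a=k-|K|$.
>    - If $a\le m/2$, let $L=$ Panel$(R,a,2^{-t},\delta_{t,s})$.
>    - Otherwise, let $L=$ Panel$(R,m-a,2^{-t},\delta_{t,s})$ with all comparisons reversed, and add $L$ to $K$.
>    - Remove $L$ from $R$. If $|L|\ge m/8$, increase $s$ by one. Otherwise increase $t$ by one and reset $s=1$.
> 3. Return $K$ if $|K|=k$, and $K\cup R$ otherwise.

**Theorem 9 (Theoretical Performance of PE).** *Assume A3 with a known $\alpha\ge1$. Let $w_i=1+\alpha^2\log^2(2\alpha)$ for $i\le k$, and $w_i=1$ for $i>k$. With probability at least $1-\delta$, PE returns $U^*$ after*
$$O\Big(\sum_{i=1}^n w_i\,\Delta_{(i)}^{-2}\Big(\log\frac k\delta+\log\log\frac4{\Delta_{(i)}}\Big)\Big)$$
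*comparisons. In particular, every $w_i$ is $O(1)$ under SST. For $k=1$, PE with $\alpha=1$ has this guarantee even without A3.*

**Remark.** i) Under SST this is the upper bound conjectured by Ren et al. The factor $\log k$ is necessary in the worst case (Feige et al., 1994). ii) Take $k=n/2$ and a small constant $\delta$. Under SST, exact selection with constant gaps costs $O(n\log n)$, while PAC selection with a small constant tolerance costs $\Theta(n^2)$. These facts are consistent because the hard PAC instances have vanishing gaps.

### 4.3 Algorithm without Transitivity

**Theorem 10 (Exact selection without transitivity).** *Assume only that $U^*$ exists.*

*(a) Given a number $G\ge4n$, an algorithm makes $O(G\log n\log(n/\delta))$ comparisons. If $G\ge H$, it returns $U^*$ with probability at least $1-\delta$.*

*(b) With no such input, an algorithm returns $U^*$ after $O(Q\log n\log(Q/\delta))$ comparisons with probability at least $1-\delta$.*

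**Remark.** i) If all gaps are at least $\Delta$, then $Q\le kn\Delta^{-2}$. Hence Theorems 9 and 10(b) together match Theorem 7(a) up to logarithmic factors, for every $n$, $k$ and $\alpha$. ii) Both upper bounds can also be attained in expectation (Section A.11).

## 5. Conclusion

The two usual conditions play different roles. The triangle inequality makes PAC selection cheap, and without it the cost is $\Theta(nk\epsilon^{-2}\log\delta^{-1})$. Exact selection needs only transitivity across the boundary, and needs it only to certify the answer. Our PAC bounds under SST are tight up to constants. We have not determined the precise logarithmic factors for intermediate $\alpha$ and $\gamma$, and we do not claim that PE is optimal on each individual instance.

# Supplementary Material

## A. Proofs

The lower bounds use Lemma 1 of Kaufmann et al. (2016). Let instances $P$ and $P'$ give winning probabilities $p_e$ and $p'_e$ to each pair $e$. Let an algorithm stop almost surely under $P$, after comparing $e$ a total of $N_e$ times. For any event $F$ of the form "the algorithm stops with output in a given family",
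$$\sum_e\mathbb E_P[N_e]\,\mathrm{kl}(p_e,p_e')\ \ge\ \mathrm{kl}(P(F),P'(F))\ \ge\ P(F)\log\frac1{P'(F)}-\log2.\tag{2}$$
Here $\mathrm{kl}$ is the Bernoulli relative entropy. For $|x|\le1/4$ we have $\mathrm{kl}(\frac12,\frac12+x)\le4x^2$ and $\mathrm{kl}(\frac12+x,\frac12-x)\le16x^2$. We write $C=\sum_e\mathbb E_P[N_e]$ and may assume $C<\infty$.

Our hard instances contain ties, but this is inessential. Adding a small $\mu>0$ to every $d(i,j)$ with $i\succ j$ removes the ties and preserves the conditions used. The law of any fixed number of steps is continuous in $\mu$. Bounds on the error probability and the expected cost therefore pass to the limit $\mu\to0$, so the same worst-instance lower bounds hold for tie-free instances.

### A.1 Proof of Theorem 1

Let all margins of $P$ be zero. Draw $w$ uniformly from $[n]$, and put each other item into a set $B$ independently with probability $1/k$. Define $P_{w,B}$ by $d(w,l)=2\epsilon$ for $l\in B$, and $d(w,l)=2\epsilon/\gamma$ for the remaining $l\ne w$. Pairs that avoid $w$ have margin zero.

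This instance satisfies SST, with $w$ first and $B$ last. It satisfies $\gamma$-STI because any two margins of $w$ are within a factor $\gamma$.

Let $F$ be the event that the output omits $w$ and meets $B$. Then $P_{w,B}(F)\le\delta$. Under $P$ the output is independent of $(w,B)$, so the average of $P(F)$ is
$$(1-k/n)\big(1-(1-1/k)^k\big)\ge0.3.$$
A fixed pair contains $w$ with probability $2/n$. Its average divergence is therefore at most $\frac2n\cdot16\epsilon^2(k^{-1}+\gamma^{-2})$. Averaging (2) over $(w,B)$ gives
$$\frac{64\epsilon^2C}{n\min\{k,\gamma^2\}}\ge0.3\log\delta^{-1}-\log2\ge0.14\log\delta^{-1}.\qquad\blacksquare$$

### A.2 Proof of Lemma 2

The worst-case cost is $\sum_{s\le S}n_s=O(S^2\epsilon^{-2})$. A trial succeeds with probability
$$\frac12+\frac{d(j,i)-\epsilon/2}{1+\epsilon}.$$

If $d(j,i)\le0$, this is at most $1/2-\epsilon/3$. By Hoeffding's inequality, stage $s$ is then passed with probability at most $e^{-14s/9}\le4^{-s}$. Multiplying over $s$ gives claim 1. If $d(j,i)>\epsilon$, stage $s$ likewise fails with probability at most $4^{-s}$. Summing over $s$ gives claim 4.

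Since $n_s$ is odd, a stage is passed with probability at most $1/2$ if $d(j,i)\le\epsilon/2$, and at least $1/2$ otherwise. This gives claim 3. It also gives claim 2, because $\sum_s2^{1-s}n_s=O(\epsilon^{-2})$. ∎

### A.3 Proof of Lemma 3

The swap improves the occupant of one inside position and worsens the occupant of one outside position. By (1), the margin of any outside position over any inside position cannot increase. This proves the first claim.

Let $r_i$ and $c_j$ count the violations that contain the inside item $i$ and the outside item $j$, respectively. Consider swapping a violation $(i,j)$, so that $j\succ i$. This removes:

- the violation $(i,j)$ itself;
- every violation $(i',j)$ with $i'\succ i$, since those positions now hold $(i',i)$;
- every violation $(i,j')$ with $j\succ j'$, since those positions now hold $(j,j')$.

Summing over the violations gives
$$\sum h(i,j)\ge V+\sum_i\binom{r_i}2+\sum_j\binom{c_j}2=\frac12\Big(\sum_ir_i^2+\sum_jc_j^2\Big).$$

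Assume $V>0$, and let $z$ be the number of $i$ with $r_i>0$. Cauchy–Schwarz gives $\sum r_i^2\ge V^2/z$. By (1), the best outside item forms a violation with each of these $z$ items, so $\sum c_j^2\ge z^2$. Finally,
$$\max\{V^2/z,\ z^2\}\ge(V^2/z)^{2/3}(z^2)^{1/3}=V^{4/3}.\qquad\blacksquare$$

### A.4 Proof of Theorem 4

First let $\delta<1/n$. The cost is $O(M\epsilon^{-2}\log(M/\delta))=O(M\epsilon^{-2}\log\delta^{-1})$. With probability at least $1-\delta$, all estimates are accurate. Then every swap improves an inside position, and a pair of positions is not an $\epsilon$-violation just after its visit. By Lemma 3 it never becomes one. Both claims about the output follow.

Now let $\delta\ge1/n$, so that $S=O(\sqrt{\log n})$. Consider the *ideal process*, which runs in the same way but cancels every swap with $d(j,i)\le0$. By Lemma 2, it coincides with RS except with probability at most $N2^{-S^2}\le1/(2n)\le\delta/2$. In the ideal process, inside positions only improve.

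**Proof of the correctness.** Let $V_t$ be the number of $\epsilon$-violations after $t$ ideal steps, and let $u_t=\mathbb EV_t$. Lemmas 2 and 3 and Jensen's inequality give
$$u_{t+1}\le u_t-\frac{u_t^{4/3}}{3M}.$$
As long as $u_{t+1}>0$, convexity of $u\mapsto u^{-1/3}$ yields
$$u_{t+1}^{-1/3}\ge u_t^{-1/3}+\tfrac13u_t^{-4/3}(u_t-u_{t+1})\ge u_t^{-1/3}+\frac1{9M}.$$
Thus $u_{18M}\le1/8$ from every starting set. Each block of $18M$ steps therefore ends with no violation with conditional probability at least $7/8$, and violations never return. A violation survives all $\lceil\log(2/\delta)\rceil$ blocks with probability at most $\delta/2$.

**Proof of the sample complexity.** Call an ideal step *expensive* if it draws an $(\epsilon/2)$-violation. By Lemma 2, the other steps cost $O(N\epsilon^{-2})$ in total expectation.

Suppose that there are $W>0$ such violations before a step and $W'$ after it. The step is expensive with probability $W/M$. By concavity and Lemmas 2 and 3, conditionally on the current state,
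$$\mathbb E\big[W^{2/3}-W'^{\,2/3}\big]\ge\tfrac23W^{-1/3}\,\mathbb E[W-W']\ge\tfrac23W^{-1/3}\,\frac{2^{-S}W^{4/3}}{2M}=\frac{2^{-S}}3\cdot\frac WM.$$
Telescoping bounds the expected number of expensive steps by $3\cdot2^SM^{2/3}$. Their expected cost is $O(2^SS^2M^{2/3}\epsilon^{-2})$. This is $O(M\epsilon^{-2})$, because $2^SS^2=O(n^{1/3})$ and $M\ge n-1$.

The event that RS leaves the ideal process adds at most $\frac1{2n}O(NS^2\epsilon^{-2})=O(N\epsilon^{-2})$ to the expected cost. ∎

### A.5 Proof of Corollary 5

The first $\lfloor n/2\rfloor$ items of an $\epsilon$-ranking form an $(\epsilon,\lfloor n/2\rfloor)$-optimal set. Theorem 1 thus gives the lower bound.

For the upper bound, split the items into two halves with RS, list the selected half first, and recurse on both halves. At depth $h\ge0$, use tolerance $\epsilon$ and error probability $\delta4^{-h-1}$. There are at most $2^h$ calls at this depth, each on at most $2n/2^h$ items.

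All calls succeed with probability at least $1-\delta$. Each pair is then ordered acceptably by the call that separates it. The expected cost is
$$\sum_hO\big(2^{-h}n^2\epsilon^{-2}(h+\log\delta^{-1})\big)=O(n^2\epsilon^{-2}\log\delta^{-1}).\qquad\blacksquare$$

### A.6 Proof of Theorem 6

For $y\ge0$ we have
$$d(j,v)\le y\ \text{ and }\ d(v,i)\le y\quad\Longrightarrow\quad d(j,i)\le2\gamma y.\tag{3}$$
This is trivial unless $j\succ i$. In that case it follows from $\gamma$-STI if $v$ lies between $j$ and $i$, and from (1) otherwise.

Put $x=\epsilon/(8\gamma)$. A *$\rho$-estimate* of a margin uses $O(x^{-2}\log\rho^{-1})$ comparisons and is within $x$ of the truth except with probability $\rho$.

**Case 1: $n<k^4$.** Here $n\ge4$. Maintain a list of all items and a current pile, which is initially the whole list. Choose a uniform pivot $v$ from the pile, and take $(\delta/n^2)$-estimates of $d(i,v)$ for its other items. Arrange the pile into three consecutive parts: estimates above $x$, estimates in $[-x,x]$ together with $v$, and estimates below $-x$.

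If the cut after position $k$ falls strictly inside the first or third part, recurse on that part. Otherwise return the first $k$ items.

No pair is estimated twice, so all estimates are accurate with probability at least $1-\delta$. Let $i$ be selected and $j$ not selected, and consider the last pile that contained both. There, $i$ was not in the third part and $j$ was not in the first. Thus (3) applies with $y=2x$, and $d(j,i)\le\epsilon$.

Suppose that the pivot has rank $r$ in a pile of size $m$. With accurate estimates, the next pile has at most $\max\{r-1,m-r\}$ items, and this has mean at most $3m/4$. The step has an inaccurate estimate with probability at most $\delta/n\le1/8$. So the next pile has expected size at most $7m/8$, and at most $8n$ estimates are taken in expectation. Finally, $\log(n^2/\delta)=O(\log(k/\delta))$.

**Case 2: $n\ge k^4$.** Proceed as follows.

1. Draw a uniform set $Z$ of $k^2$ items, and take $\delta/(4k^5)$-estimates of all margins within $Z$.
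2. List $Z$ so that $j$ precedes $i$ whenever the estimate of $d(j,i)$ exceeds $x$. If this is impossible, list it arbitrarily. Let $U_0$ be the first $k$ items and let $v$ be the $k$-th.
3. For each $j\in[n]\setminus U_0$, take a $\delta/(4k)$-estimate of $d(j,v)$. Mark $j$ if the estimate exceeds $3x$.
4. Run RS$(U_0,\epsilon,\delta/2)$ on $U_0$ together with the marked items. If no item is marked, return $U_0$.

The estimates of step 1 are all accurate except with probability $\delta/(4k)$. When they are, the list in step 2 exists, and $d(v,i)\le2x$ for all $i\in U_0$. Moreover, the set $I=\{j:d(j,v)>2x\}$ then contains fewer than $k$ items of $Z$.

By (1), $I$ is an initial segment of the true order. So $|I|$ is less than the true rank of the $k$-th best item of $Z$, and that rank has mean $k(n+1)/(k^2+1)\le2n/k$. A marked item either lies in $I$ or has an inaccurate estimate. Allowing for the failure of step 1, the expected number of marked items is at most $2n/k+2n\delta/(4k)\le3n/k$.

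By Theorem 4, step 4 costs $O(n\epsilon^{-2}\log\delta^{-1})$ in expectation. The other steps cost $O(nx^{-2}\log(k/\delta))$.

With probability at least $1-\delta$, step 1 is accurate, step 3 is accurate on the $k$ best items, and RS succeeds. Let $U$ be the output. If $U$ consists of the $k$ best items, we are done. Otherwise the best item $j\notin U$ is among the $k$ best, and by (1) it suffices to show that $d(j,i)\le\epsilon$ for all $i\in U$.

If $j$ took part in step 4, RS guarantees this. If not, then $d(j,v)\le4x$. Also $d(v,i)\le2x$, because $i$ is no worse than the worst item of $U_0$. Now (3) gives $d(j,i)\le8\gamma x=\epsilon$. ∎

### A.7 Proof of Theorem 7

Let $F$ be the event that the output is $U^*$. For any admissible alternative with a different best-$k$ set, the right side of (2) is at least $\Lambda:=\frac12\log\delta^{-1}$. Fix $i\in U^*$ and $j\notin U^*$. Put $X=U^*\setminus\{i\}$ and $Y=[n]\setminus(U^*\cup\{j\})$. In each alternative below, the best-$k$ set is $X\cup\{j\}$.

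**(a)** First change $P$ so that $j$ beats every item by $\Delta$, and each item of $X$ beats $i$ by a small $\mu>0$. This instance satisfies STI, and SST in the order $j,X,i,Y$. Letting $\mu\to0$ in (2) shows that $j$ takes part in at least $\Lambda/(16\Delta^2)$ comparisons in expectation. Summing over $j$ gives $C\ge(n-k)\Lambda/(32\Delta^2)$.

Next, order the four blocks as $X,\{j\},\{i\},Y$. Use margin zero inside each block. Use margin $\Delta/\alpha$ from $X$ to $i$ and from $j$ to $Y$, and margin $\Delta$ between all other pairs of blocks.

All margins between blocks lie in $[\Delta/\alpha,\Delta]$, so $\alpha$-relaxed SST holds. The two pairs of blocks with margin $\Delta/\alpha$ are disjoint, so STI holds.

Relative to $P$, the pair $\{i,j\}$ has divergence at most $16\Delta^2$. The pairs in $X\times\{i\}$ and $\{j\}\times Y$ have divergence at most $4\Delta^2/\alpha^2$, and no other pair changes. Now choose $i$ and $j$ uniformly. A given pair across the boundary changes with probability $1/(k(n-k))$, and a given pair within a side changes with probability at most $2/k$. Averaging (2) gives
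$$C\cdot\max\Big\{\frac{16\Delta^2}{k(n-k)},\ \frac{8\Delta^2}{\alpha^2k}\Big\}\ge\Lambda.$$
The two bounds on $C$ prove (a).

**(b)** Reverse the sign of $d(i,j)$, and use margin $\mu$ from $X$ to $i$ and from $j$ to $Y$. This instance is consistent with the order $X,j,i,Y$. Letting $\mu\to0$ in (2) gives $\mathbb E_PN_{\{i,j\}}\ge\Lambda/(16\,d(i,j)^2)$. Sum over $i$ and $j$. ∎

### A.8 Proof of Lemma 8

Steps 1 and 3 run $O(m\log(a/\delta))$ tests, and step 2 runs $aT$ duels. This gives the cost. We use the following consequence of the Azuma–Hoeffding inequality.

$(\ast)$ If each of $T$ events has conditional probability at most $0.01$ given the past, then more than $0.04T$ of them occur with probability at most $e^{-0.0018T}\le\delta/a$.

**Proof of (i).** Condition on $A$. If $A$ is the set of top items of $R$, there is nothing to prove. Otherwise fix a bottom item $i_0\in A$. Call $v$ *dangerous* if it is a top item with $\Delta_v\ge x/(4\alpha)$.

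Let $q(v,i)$ be the probability that $v$ wins its duel with $i$. We have $q(v,i)+q(i,v)=1$, so $\sum_{v,i}\pi_v\pi_iq(v,i)=1/2$ for every distribution $\pi$ on $A$. Each iteration of step 2 therefore multiplies the total weight by $1.05$ in conditional expectation.

By Markov's inequality, the final total weight is at most $1.05^Ta/\delta$ except with probability $\delta$. In that case, the number of $\tau$ for which $v_\tau$ wins against $i_0$ is at most
$$\frac{T\log1.05+\log(a/\delta)}{\log1.1}\le0.53T.$$

A dangerous $v$ has $d(v,i_0)\ge x/(4\alpha)$, so it loses to $i_0$ with probability at most $0.01$. By $(\ast)$, except with probability $\delta$, there are at most $0.04T$ indices at which $v_\tau$ is dangerous and loses to $i_0$. Thus at most $0.57T$ of the $v_\tau$ are dangerous.

Let $l$ be a top item, and let $v$ not be dangerous. If $v$ is a bottom item, then $d(v,l)<0$. If $v$ is a top item, A3 gives $d(v,l)\le\alpha\Delta_v<x/4$. In both cases Test$(v,l,x/2)$ passes with probability at most $0.01$.

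Apply $(\ast)$ to each of the at most $a$ top items outside $A$. Except with probability $\delta$, each has at most $0.57T+0.04T<2T/3$ passing tests. This proves (i).

**Proof of (ii).** Every top item has margin at least $x$ over at least $b-0.01m$ bottom items of $R$. Its arm therefore has mean at least $b/m-0.02$. There are $a$ such arms. So, except with probability $\delta$, every $v\in A$ has mean at least $b/m-0.03$, and hence has margin above $x/2$ over at least $b-0.04m$ items of $R$.

Say that $v$ *misses* a bottom item $l\in R$ if $d(v,l)\le x/2$. A top item misses at most $0.01m$ bottom items. A bottom item of $A$ misses at most $0.04m$, because it can beat only bottom items. Since $m\le2b$, each member of $A$ misses at most $0.08b$ bottom items.

Suppose that $A$ contains $c\ge1$ bottom items. One of them has a positive margin over at most $(c-1)/2$ of the others, so it misses more than $c/2$ items. Hence $c\le0.16b$. By double counting, at most $0.32b$ bottom items are missed by $v_\tau$ for more than $T/4$ indices $\tau$.

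At least $0.52b$ bottom items therefore lie outside $A$ and are missed at most $T/4$ times. By $(\ast)$, each of them has at least $0.71T$ passing tests, and so enters $L$, with probability at least $1-\delta$. By Markov's inequality, at least half of them enter $L$ except with probability $2\delta$. Then $|L|\ge0.26b\ge m/8$. ∎

### A.9 Proof of Theorem 9

**Proof of the correctness.** As long as $K\subseteq U^*\subseteq K\cup R$, the next call of Panel meets the hypotheses of Lemma 8, after reversal if necessary. Conclusion (i) preserves this invariant. We have
$$6\sum_{t,s}\delta_{t,s}=0.3(\pi^2/6)^2\delta<\delta.$$
Hence, with probability at least $1-\delta$, conclusions (i) and (ii) hold in every call. We work on this event. The invariant shows that the output is $U^*$ if PE stops.

**Proof of the sample complexity.** Let $m_t$ be the size of $R$ when scale $t$ begins, and let $h_t=|\{l:\Delta_l<2^{1-t}\}|$. We claim that $m_t\le100h_t$.

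For $t=1$ we have $m_1=h_1=n$. For $t>1$, the last call at scale $t-1$ removed less than an eighth of its items. By (ii), more than a hundredth of those items had gap below $2^{1-t}$, which proves the claim.

The $s$-th call at scale $t$ has $m_{t,s}\le(7/8)^{s-1}m_t$ items. So each scale has finitely many calls. Since $h_t=0$ for large $t$, PE stops.

The smaller side in any call has at most $\min\{k,m_{t,s}\}$ items. The call therefore costs
$$O\Big(\big(m_{t,s}+\alpha^2\min\{k,m_{t,s}\}\big)\log(2s)\cdot4^t\log(kt/\delta)\Big).$$
We have $\sum_sm_{t,s}\log(2s)=O(m_t)$. We also claim that
$$\alpha^2\sum_s\min\{k,m_{t,s}\}\log(2s)=O\big(m_t+\alpha^2\log^2(2\alpha)\min\{k,m_t\}\big).$$
This is immediate if $m_t\le k$. Otherwise the size falls below $k$ after $O(\log(2m_t/k))$ calls, so the left side is $O(\alpha^2k\log^2(2m_t/k))$. If $m_t/k\le\alpha^4$, this is $O(\alpha^2k\log^2(2\alpha))$. If $m_t/k>\alpha^4$, then $\alpha^2<\sqrt{m_t/k}$ and it is $O(m_t)$.

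Scale $t$ thus costs $O\big(4^t\log(kt/\delta)\sum_{i\le h_t}w_i\big)$. Index $i$ contributes only when $t<\log_2(2/\Delta_{(i)})$. Summing the geometric series over these $t$ gives the stated bound.

If $k=1$, no call is reversed and $A$ is a single item. In the proof of Lemma 8(i), either that item is the top item or every $v_\tau$ is a bottom item. So A3 is never used. ∎

### A.10 Proof of Theorem 10

**(a)** Maintain $K$ and $R$ as in PE, reversing comparisons when necessary so that $a\le b$. Put $J=\lceil10\log n\rceil$ and $\delta'=\delta/(3J)$. Replace Panel by the following round.

Set $x=\sqrt{m/(100G)}$, and define the arms as in step 1 of Panel. Estimate each mean within $0.01$ with error probability $\delta'/k$. Let $L$ consist of the items whose estimate is below $b/m-0.03$.

A round costs $O(G\log(k/\delta'))$. Stop after at most $J$ rounds, and return an arbitrary set of $k$ items if no valid output has been reached. This gives the stated cost.

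Now suppose that $G\ge H$. At most $x^2H\le m/100$ items have gap below $x$. As in Lemma 8(ii), every top arm has mean at least $b/m-0.02$. Since $a\le k$, no top item enters $L$ except with probability $\delta'$.

Bottom items beat only bottom items, and each pair has a positive margin in at most one direction. So the bottom arms have average mean at most $b/(2m)+0.01$. Since $b/m\ge1/2$, the fraction of them with mean at least $b/m-0.04$ is at most $0.26/0.46<0.6$.

Each of the remaining bottom items, of which there are at least $0.4b$, enters $L$ with probability at least $1-\delta'$. By Markov's inequality, $|L|\ge0.2b\ge m/10$ except with probability $2\delta'$. Since $0.9^Jn<1$, the algorithm returns $U^*$ with probability at least $1-3J\delta'=1-\delta$.

**(b)** For $G=4n,8n,16n,\dots$, run (a) with error probability $\delta/2$ to obtain a candidate $U$. Compare each pair $i\in U$, $j\notin U$ afresh until the empirical value of $d(i,j)$ after $t$ comparisons exceeds
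$$\rho_t=\sqrt{\log(G^3t^2/\delta)/(2t)}.$$
Return $U$ if all pairs finish within a total of $c\,G\log(G/\delta)$ comparisons, where $c$ is a large universal constant. Otherwise move to the next $G$.

By Hoeffding's inequality, the probability that some empirical margin ever deviates by more than $\rho_t$ is at most
$$\sum_G\frac{n^2}4\sum_t\frac{2\delta}{G^3t^2}\le\frac\delta2.$$
Outside this event, a returned set has positive margins over all other items, so it equals $U^*$.

Consider the first $G\ge2Q$. It satisfies $H\le G\le4Q$, so its candidate is $U^*$ except with probability $\delta/2$. A pair with margin $d$ finishes as soon as $2\rho_t<d$. Since $d^{-2}\le G$, this takes $O(d^{-2}\log(G/\delta))$ comparisons. All pairs therefore finish within the budget. Summing the costs up to this value of $G$ proves (b). ∎

### A.11 Bounds in Expectation

We use the parallel simulation of Chen and Li (2015). Let $B(\delta)$ be the bound in Theorem 9 or Theorem 10(b). Run independent copies $r=1,2,\dots$ of the algorithm. Copy $r$ has error probability $\delta2^{-r}$ and makes one comparison at every $2^r$-th tick of a clock. Return the first answer produced. It is wrong with probability at most $\sum_r\delta2^{-r}=\delta$.

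Suppose that copy $r$ is the first, in order of index, to meet its guarantee. Then the total cost is at most $2^rB(\delta2^{-r})=O(2^rrB(\delta))$. This case has probability at most $4^{1-r}$. Summing over $r$ shows that the expected cost is $O(B(\delta))$. ∎
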